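# The value of lookahead in a Brownian inventory system with concave ordering cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Chao and Wu (2015) showed that one $(s,S)$ pair minimizes the long-run average cost of an inventory with Brownian demand and concave ordering cost. We ask how far their optimal cost can be undercut by a manager who sees demand $L$ time units ahead. We determine the order of the saving as the volatility $\sigma$ tends to zero with the drift fixed and positive. The ordering cost is strictly increasing and concave with a positive setup cost. The holding and shortage cost is smooth on each side of zero, with nonvanishing derivative away from zero.

For a piecewise linear ordering cost there are two cases. If the deterministic problem has one optimal order quantity, the saving has order $\min\{\sigma^2L,\sigma^{4/3}\}$, uniformly over all $L$ above a constant, including $L=\infty$. If it has several, the saving has order $\sigma$ for every fixed $L\in(0,\infty]$. For a general concave cost, the saving from perfect foresight lies between constant multiples of $\sigma^{4/3}$ and $\sigma$, and every exponent in $[1,4/3]$ occurs.

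## 1. Introduction

This paper concerns a continuous-review inventory system with Brownian demand in which an order of size $z>0$ costs
$$c(z)=\min_{1\le i\le r}(K_i+c_iz),\qquad 0<K_1<\dots<K_r,\quad c_1>\dots>c_r>0. \tag{1}$$
General concave costs are treated as well. Two special cases illustrate the results.

1. *One supplier.* For $r=1$ we have the classical model with a setup cost and a unit price.
2. *Two competitive suppliers.* For $r=2$, one supplier has the lower setup cost and the other has the lower unit price. Their best average costs under deterministic demand may coincide, although their order quantities differ.

Porteus [15] showed, for a class of demand densities, that the periodic-review problem with concave ordering cost is solved by a policy with several $(s,S)$ pairs. Yao, Chao and Wu [17] proved that under Brownian demand and the average cost criterion one pair suffices. Their theorem extends that of Bather [1]. He, Yao and Zhang [9] later covered general quantity-dependent setup costs, and Perera, Janakiraman and Niu [14] treated general costs under deterministic demand.

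The lower bound in [17] requires a stochastic integral to have mean zero, so it applies only to policies that do not anticipate demand. We determine by how much it fails when demand is known $L$ time units in advance and the volatility $\sigma$ is small. The answer depends on a feature noted in [17]: with a concave ordering cost, the average cost can have several local minima in the order quantity.

With one supplier, perfect foresight saves an amount of order $\sigma^{4/3}$. To collect a fixed fraction of this saving, the manager must see on the order of $\sigma^{-2/3}$ cycles ahead. With two tied suppliers, any fixed positive lookahead saves order $\sigma$. In that case a short lookahead with both suppliers beats perfect foresight with either one alone.

The exponent $4/3$ has an informal explanation. Shifting the replenishment pattern by $\theta$ over $m$ cycles costs about $\theta^2/m$. It also changes the holding cost by a random amount of size $\sigma\theta\sqrt m$, whose sign a well-informed manager knows. Shifts larger than one cycle bring nothing new, so the best scale is $m\approx\sigma^{-2/3}$. This balance and its exponent are borrowed from the physics of pinning by weak disorder; see Larkin [11], Imry and Ma [10], and Fukuyama and Lee [6]. Our proofs do not use results from that theory.

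Advance demand information has been studied by Hariharan and Zipkin [8], who relate it to lead times, and by Gallego and Özer [7], who characterize optimal periodic-review policies. Lundin and Morton [13] and Lee and Denardo [12] examine the loss from a finite forecast window in lot sizing. Our case $L=\infty$ is the perfect information relaxation without penalty in the sense of Brown, Smith and Sun [3]. The value of lookahead has also been quantified for queues [16], loss networks [2] and batching [5]. We know of no earlier determination of its order in the present model. We obtain orders of magnitude, not leading constants.

Section 2 gives the model and the results. Section 3 proves a lower bound for anticipating policies, and Section 4 analyses the deterministic cost function. Section 5 constructs policies that match the bound. Section 6 completes the treatment of general concave costs.

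## 2. Model and results

We choose the unit of quantity so that the mean demand rate is one. Cumulative demand is
$$D(t)=t+\sigma B(t),\qquad 0<\sigma\le1,$$
where $B$ is a standard Brownian motion with augmented filtration $(\mathcal F_t)$.

A policy places orders $\xi_n>0$ at increasing times $T_n\ge0$, finitely many in each bounded interval. Let $X(t)=\sum_{T_n\le t}\xi_n$. The system starts empty, so the inventory level is $Z=X-D$. The policy has *lookahead* $L\in[0,\infty]$ if $X(t)$ is $\mathcal F_{t+L}$-measurable for every $t$. Its average cost is
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^Th(Z(t))\,dt+\sum_{T_n\le T}c(\xi_n)\Big].$$
Let $\Gamma_L$ be the infimum of this cost over policies with lookahead $L$. The *value of lookahead* is
$$V_L(\sigma)=\Gamma_0-\Gamma_L .$$

The following conditions hold throughout.

**Assumption 1.**

(i) The function $c$ is strictly increasing and concave on $(0,\infty)$, and $K=c(0+)>0$.

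(ii) We have $h(0)=0$ and $h(z)\to\infty$ as $|z|\to\infty$.

(iii) The restrictions of $h$ to $(-\infty,0]$ and $[0,\infty)$ are $C^2$. Moreover, $zh'(z)>0$ for $z\ne0$, and $h'$ is polynomially bounded.

Linear and quadratic holding and shortage costs qualify, and $h$ need not be convex.

For $q>0$ define
$$I(q)=\min_x\int_x^{x+q}h(z)\,dz,\qquad g(q)=\frac{c(q)+I(q)}q,\qquad g^*=\min_{q>0}g(q).$$
Thus $g(q)$ is the best average cost with order quantity $q$ when $\sigma=0$. The minimum $g^*$ is attained, because $g$ is continuous and tends to infinity at both ends of $(0,\infty)$.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend on $c$ and $h$, but not on $\sigma$, $L$ or the policy. We write $u\asymp v$ for $\kappa v\le u\le Cv$.

**Theorem 1.** *Let $c$ have the form (1).*

(i) *If $g$ has exactly one minimizer, there are $\sigma_0,L_0>0$ such that*
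$$V_L(\sigma)\asymp\min\{\sigma^2L,\ \sigma^{4/3}\}\qquad\text{for }\sigma\le\sigma_0,\ L_0\le L\le\infty .$$

(ii) *If $g$ has more than one minimizer, then for every $L_1>0$ there is $\sigma_0>0$ such that*
$$V_L(\sigma)\asymp\sigma\qquad\text{for }\sigma\le\sigma_0,\ L_1\le L\le\infty .$$
*Here the constants may also depend on $L_1$.*

For $p\ge2$, we say that the costs are of *type $p$* if $g$ has a unique minimizer $Q$ and $g(q)-g^*\asymp|q-Q|^p$ near $Q$. Put
$$p'=\frac p{p-1},\qquad \ell_p=\sigma^{-2/(2p-1)},\qquad r_p(\sigma,L)=\big(\sigma^2\min\{L,\ell_p\}\big)^{p'/2}.$$

**Theorem 2.** *Under Assumption 1 there are $\sigma_0,L_0>0$ such that the following hold for $\sigma\le\sigma_0$.*

(i) *We have $\kappa\sigma^{4/3}\le V_\infty(\sigma)\le C\sigma$.*

(ii) *If the costs are of type $p$, then $V_L(\sigma)\asymp r_p(\sigma,L)$ for $L_0\le L\le\infty$. In particular, $V_\infty(\sigma)\asymp\sigma^{2p/(2p-1)}$.*

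*Moreover, for $h(z)=2|z|$ and every $\beta\in[1,4/3]$, there is a cost $c$ satisfying Assumption 1 for which $V_\infty(\sigma)\asymp\sigma^\beta$ as $\sigma\to0$.*

We use the lower bound approach of [9, 17], with a pathwise estimate in place of the martingale argument. The estimate bounds the possible gain from demand fluctuations in terms of the deterministic cost of leaving the optimal pattern. We then attain the same order with policies that repeatedly choose between just two plans.

## 3. Lower bound

Fix a minimizer $Q$ of $g$, and let $[s,S]$ be the interval of length $Q$ that attains $I(Q)$. Put $w=(g^*-h)^+$ and, for $x<y$,
$$e(x,y)=c(y-x)-\int_x^yw(z)\,dz,\qquad \delta(x,y)=\min\{1,\ |x-s|+|y-S|\}.$$
We use the following facts, which are proved independently in Lemma 3:
$$s<0<S,\qquad h(s)=h(S)<g^*,\qquad e\ge0. \tag{2}$$

**Theorem 3.**

(i) *We have $\Gamma_0\ge g^*$.*

(ii) *We have $\Gamma_\infty\ge g^*-C\sigma$.*

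(iii) *Suppose that $e\ge\kappa\delta^p$ for some $p\ge2$. Then there is a constant $\ell_0\ge1$ such that, for all $\ell\ge\ell_0$,*
$$\Gamma_L\ge g^*-C(\sigma^2\ell)^{p'/2}\quad\text{if }L\le\ell-1,$$
$$\Gamma_\infty\ge g^*-C(\sigma^2\ell)^{p'/2}-C\sigma\ell^{-1/2}.$$

We need some notation and two lemmas. Let
$$M(t)=\max_{u\le t}D(u),\qquad R=M-D,\qquad Y=X-M,\qquad \nu(t)=t-M(t).$$
Then $Z=Y+R$, and $Y$ is nonincreasing between orders. By time reversal, $R(t)$ has the law of $\max_{u\le t}(-D(u))$. It is therefore stochastically smaller than an exponential variable with mean $\sigma^2/2$.

We call values of $M$ *levels*. Let $\tau(a)=\inf\{t:M(t)>a\}$ and $N(a)=\tau(a)-a$. The process $\tau$ is an inverse Gaussian subordinator. Hence $N$ is a centred Lévy process, whose second and fourth cumulants per unit level are $\sigma^2$ and $15\sigma^6$. For bounded measurable $f$,
$$\int_{\tau(a)}^{\tau(b)}f(M(t))\,d\nu(t)=\int_{(a,b]}f\,dN .$$

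For a function of bounded variation on $\mathbb R$, let $\|f\|$ be $\sup|f|$ plus its total variation. For a $Q$-periodic function, use the variation over one period instead. The next lemma combines Cairoli's iterated maximal inequality [4] with the argument behind Koksma's inequality.

**Lemma 1.** *Let $a\ge0$ and $\ell\ge Q$. There is a random variable $A$, whose law does not depend on $a$, such that $\mathbb EA^2\le C\sigma^2\ell$ and, almost surely,*
$$\Big|\int_Jf(M(t))\,d\nu(t)\Big|\le A\|f\|$$
*for all time intervals $J\subset[\tau(a),\tau(a+\ell)]$ and all functions $f$ of either kind.*

*Proof.* By the strong Markov property we may take $a=0$. Let $m=\lceil\ell/Q\rceil+1$ and
$$U(k,v)=\sum_{i=0}^{k-1}\big[N(iQ+v)-N(iQ)\big],\qquad 0\le k\le m,\quad 0\le v\le Q .$$
Write $U^*=\sup_{k,v}|U(k,v)|$. The sequence $\sup_v|U(k,v)|$ is a submartingale in $k$, and $U(m,\cdot)$ is a martingale. Two applications of Doob's inequality give $\mathbb E(U^*)^2\le16\sigma^2mQ$. Since $N(kQ+v)=U(k,Q)+U(k+1,v)-U(k,v)$, we also have $|N|\le3U^*$ on $[0,mQ]$.

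Let $H=H_0+Q\mathbb Z$, where $H_0\subset[0,Q)$ is an interval. For $t\le\tau(\ell)$ and $b=M(t)$,
$$\int_0^t1_H(M)\,d\nu=\int_{[0,b)}1_H\,dN+1_H(b)\,\big(t-\tau(b-)\big).$$
In absolute value, the complete periods contribute at most $2U^*$ and the incomplete period at most $6U^*$. The last term is at most the jump of $N$ at $b$, hence at most $6U^*$. Therefore $|\int_J1_H(M)\,d\nu|\le28U^*$ for every $J$.

The choice $H=\mathbb R$ gives $|\int_Jd\nu|\le28U^*$. As $M$ is monotone, the same bound holds for $\int_J1_H(M)\,d\nu$ whenever $H$ is an interval of $\mathbb R$.

Finally, $f$ is a constant plus a difference of two monotone functions, on $\mathbb R$ or on $[0,Q)$. Each monotone part is a superposition of indicators of intervals, with total weight equal to its variation. So $A=28U^*$ works. ∎

Put
$$\tilde h=\min\{h,g^*+1\},\qquad \chi=\min\{(h-g^*)^+,1\},\qquad W(z)=\int_{-\infty}^zw .$$
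Then $\tilde h=g^*-w+\chi$. The function $\tilde h$ is Lipschitz and of bounded variation, and $W$ is bounded.

For a given policy, write $x_n=Y(T_n-)$, $y_n=Y(T_n)$ and $\delta_n=\delta(x_n,y_n)$. Define
$$\mathcal E(J)=\sum_{T_n\in J}e(x_n,y_n)+\int_J\chi(Y)\,dM\ \ge0,$$
$$\widehat C(T)=\int_0^T\tilde h(Y)\,dt+\sum_{T_n\le T}c(\xi_n).$$

**Lemma 2.**

(i) *For every policy and every $T$,*
$$\widehat C(T)\ge g^*M(T)+\mathcal E([0,T])+\int_0^T\tilde h(Y)\,d\nu-C. \tag{3}$$

(ii) *Suppose that $\widehat C(\tau(m\ell))\ge m\ell\,(g^*-U_m)$ for all large $m$, where $(U_m)$ is uniformly integrable and $\limsup_m\mathbb EU_m\le u$. Then the average cost of the policy is at least $g^*-u-C\sigma^2$.*

*Proof.* The chain rule gives
$$W(Y(T))-W(0)=-\int_0^Tw(Y)\,dM+\sum_{T_n\le T}\int_{x_n}^{y_n}w .$$
Substitute this, together with $dt=dM+d\nu$ and $\tilde h=g^*-w+\chi$, into $\widehat C(T)$. This yields (3).

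For (ii), take $m=\lfloor(1-\varepsilon)T/\ell\rfloor$. Since $\widehat C$ is nonnegative and nondecreasing,
$$\mathbb E\widehat C(T)\ge m\ell\,\mathbb E\big[g^*-U_m;\ \tau(m\ell)\le T\big].$$
The event has probability tending to one. Letting $T\to\infty$ and then $\varepsilon\to0$, we obtain $\liminf_T\mathbb E\widehat C(T)/T\ge g^*-u$. It remains to note that $h(Z)\ge\tilde h(Y)-CR$ and $\mathbb ER(t)\le\sigma^2/2$. ∎

*Proof of Theorem 3(i).* Let $\lambda=2/\sigma^2$ and $v(z)=\int_0^\infty W(z+u)\lambda e^{-\lambda u}\,du$. This function is bounded, increasing and $C^2$, with bounded derivative, and $\frac12\sigma^2v''-v'=-w$. By (2), $v(y)-v(x)\le c(y-x)$ for $x<y$. For a policy with $L=0$, Itô's formula gives
$$\mathbb E\sum_{T_n\le T}c(\xi_n)\ge\mathbb E\int_0^Tw(Z)\,dt-C .$$
Since $h+w\ge g^*$, the claim follows. ∎

*Proof of Theorem 3(ii).* Consider $J=(\tau(jQ),\tau((j+1)Q)]$. The function $\tilde h$ is constant outside a bounded interval. Hence $\tilde h(X-M)$ is unchanged on $J$ if $X$ is clipped to a suitable interval of length $C$.

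Both $M$ and the clipped $X$ are monotone. So $t\mapsto\tilde h(Y(t))$ has variation at most $C$ on $J$, however many orders are placed. Integration by parts and Lemma 1 give $|\int_J\tilde h(Y)\,d\nu|\le CA_j$, where the $A_j$ are identically distributed and $\mathbb EA_j\le C\sigma$. Sum over $j$ and apply Lemma 2 with $\ell=Q$. ∎

*Proof of Theorem 3(iii).* Choose $\ell_0\ge\max\{1,Q\}$ so that $\chi=1$ outside $(s-\ell_0+1,\,S+\ell_0-1)$. For $j\ge1$ let
$$J_j=\big(\tau(j\ell),\tau((j+1)\ell)\big],\qquad J_j^+=\big(\tau((j-1)\ell),\tau((j+2)\ell)\big].$$
Let $A_j$ be the variable of Lemma 1 for $J_j^+$, and put
$$\mathcal E_j=\mathcal E(J_j^+),\qquad S_j=\sum_{T_n\in J_j^+}\delta_n+\int_{J_j^+}\chi(Y)\,dM .$$

Let $P$ be the $Q$-periodic function that equals $h$ on $[s,S]$. By (2) it is Lipschitz, and $P'$ has bounded variation over a period. We compare the policy with the periodic pattern fixed at a reference time $t_j$, by setting
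$$\Theta_j=\int_{J_j}P\big(X(t_j)-M(t)\big)\,d\nu(t).$$
For the first bound of the theorem take $t_j=\tau(j\ell)-L$, with $X=0$ at negative times. For the second take $t_j=\tau(j\ell)$.

In both cases $|\Theta_j|\le CA_j$, so $\mathbb E|\Theta_j|\le C\sigma\sqrt\ell$. In the first case, $X(\cdot-L)$ is adapted and right-continuous, so $X(t_j)$ is $\mathcal F_{\tau(j\ell)}$-measurable. The later increments of $N$ are centred and independent of this $\sigma$-field, and therefore $\mathbb E\Theta_j=0$.

We claim that, pathwise,
$$\int_{J_j}\tilde h(Y)\,d\nu\ \ge\ \Theta_j-\tfrac13\mathcal E_j-C\ell A_j^{p'}. \tag{4}$$
Let $a_0\le1$ be a small constant, to be chosen in Step 3. If $A_j>a_0$, then (4) follows from $\int_{J_j}\tilde h(Y)\,d\nu\ge-(g^*+1)\ell$ and $\Theta_j\le CA_j$.

Assume now that $A_j\le a_0$. Lemma 1 with $f=1$ gives $\tau(j\ell)-\tau((j-1)\ell)\ge\ell-1$. Hence $t_j\ge\tau((j-1)\ell)$ in both cases.

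*Step 1: the periodic part.* The difference $P(Y(t))-P(X(t_j)-M(t))$ is the sum, over $t_j<T_n\le t$, of $f_n(M(t))$, where
$$f_n(a)=P(X(T_n)-a)-P(X(T_n-)-a).$$
Periodicity and the bounded variation of $P'$ give $\|f_n\|\le C\min\{1,|\xi_n-Q|\}\le C\delta_n$. Applying Lemma 1 to each term, we get
$$\Big|\int_{J_j}P(Y)\,d\nu-\Theta_j\Big|\le CA_jS_j. \tag{5}$$

*Step 2: the remainder.* The function $\rho=\tilde h-P$ is Lipschitz and vanishes on $[s,S]$. Let $d(z)=\min\{1,\operatorname{dist}(z,[s,S])\}$. On an order-free subinterval $J$ of $J_j$, during which $Y$ falls from $y$ to $x$, we have
$$\Big|\int_J\rho(Y)\,d\nu\Big|\le CA_j\big(d(x)+d(y)\big). \tag{6}$$
Indeed, if $d(x)=1$ or $d(y)=1$, apply Lemma 1 to $\tilde h$ and $P$ separately. Otherwise the supremum and the variation of $\rho$ on $[x,y]$ are at most $C(d(x)+d(y))$. We then apply Lemma 1 to $\rho$ restricted to $[x,y]$ and extended by constants.

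At an order, $d(x_n)$ and $d(y_n)$ are at most $\delta_n$. At an endpoint $t=\tau(a)$ of $J_j$ we have $d(Y(t))\le S_j$, as we now check.

Suppose that $Y(t)>S$. If there is an order in $(\tau(a-\ell),t]$, the last one has $y_n\ge Y(t)$, so $\delta_n\ge d(Y(t))$. If there is none, then $\chi(Y)=1$ while $M$ crosses $[a-\ell,a-\ell+1]$, so $S_j\ge1$. If instead $Y(t)<s$, use the first order in $(t,\tau(a+\ell)]$ or, if there is none, the levels $[a+\ell-1,a+\ell]$.

Summing (6) over the order-free pieces of $J_j$ and adding (5), we obtain
$$\Big|\int_{J_j}\tilde h(Y)\,d\nu-\Theta_j\Big|\le CA_jS_j. \tag{7}$$

*Step 3: the cost of deviating.* Call an order *regular* if $\delta_n<\min\{1,Q/4\}$. Between two regular orders $M$ increases by at least $Q/2$. Thus $J_j^+$ contains at most $C\ell$ regular orders. By Hölder's inequality and $e\ge\kappa\delta^p$, their $\delta_n$ sum to at most $C\ell^{1/p'}\mathcal E_j^{1/p}$. Every other order has $\delta_n\le Ce(x_n,y_n)$. Therefore
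$$S_j\le C\big(\ell^{1/p'}\mathcal E_j^{1/p}+\mathcal E_j\big).$$
For $a_0$ small enough, Young's inequality bounds the right side of (7) by $\frac13\mathcal E_j+C\ell A_j^{p'}$. This proves (4).

Apply (3) at $T=\tau(m\ell)$, and use (4) for $1\le j\le m-2$. The first and last blocks each contribute at least $-C\ell$ to the integral in (3). Each time belongs to at most three of the intervals $J_j^+$, so the terms $\mathcal E_j/3$ are absorbed by $\mathcal E([0,T])$. Hence
$$\widehat C(\tau(m\ell))\ge g^*m\ell-\sum_{j=1}^{m-2}\big(C\ell A_j^{p'}-\Theta_j\big)-C\ell .$$
The summands are dominated by identically distributed integrable variables, so their averages are uniformly integrable. Since $p'\le2$, Jensen's inequality gives $\mathbb EA_j^{p'}\le C(\sigma^2\ell)^{p'/2}$. Both bounds now follow from Lemma 2(ii), because $\sigma^2\le(\sigma^2\ell)^{p'/2}$. ∎

## 4. Analysis of the cost function

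For $q>0$, the function $h(x+q)-h(x)$ is negative for $x\le-q$, positive for $x\ge0$, and strictly increasing in between. Its unique zero $s(q)$ is therefore the minimizer in the definition of $I(q)$. Put $S(q)=s(q)+q$.

By the implicit function theorem, $s(\cdot)$ is $C^1$ and $-1<s'(q)<0$. Hence $I'(q)=h(S(q))$, and $I''$ is continuous and positive. Define
$$\psi(q)=q\,(g(q)-g^*)=c(q)+I(q)-g^*q\ \ge0 .$$

**Lemma 3.** *Let $Q$ be any minimizer of $g$. Then $c$ is differentiable at $Q$, the relations (2) hold, and*
$$\psi(q)\le C(q-Q)^2\quad\text{near }Q. \tag{8}$$
*If $c$ has the form (1) and $Q$ is the only minimizer, then the costs are of type 2.*

*Proof.* The relations $s<0<S$ and $h(s)=h(S)$ were shown above. Since $Q$ minimizes $\psi$,
$$c'(Q-)\le g^*-h(S)\le c'(Q+).$$
Concavity forces equality. The common value is positive because $c$ is concave and strictly increasing, so $h(S)<g^*$.

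Concavity also places $c$ below its tangent at $Q$. Thus $\psi(q)\le I(q)-I(Q)-I'(Q)(q-Q)$, which gives (8).

Let $[\alpha_-,\alpha_+]=\{h\le g^*\}$. If $[x,y]$ meets this interval in at most one point, then $e(x,y)\ge K$. Otherwise let $[x',y']$ be the intersection. Monotonicity of $c$ gives
$$e(x,y)\ge e(x',y')=c(y'-x')+\int_{x'}^{y'}(h-g^*)\ge\psi(y'-x')\ge0. \tag{9}$$

Finally, a cost of the form (1) is affine near any point where it is differentiable. Then $\psi''=I''>0$ near $Q$, which gives type 2. ∎

**Lemma 4.** *If the costs are of type $p$, then $e\ge\kappa\delta^p$.*

*Proof.* By (2), $[s,S]\subset(\alpha_-,\alpha_+)$. So for $(x,x+q)$ near $(s,S)$,
$$e(x,x+q)=\psi(q)+\Big[\int_x^{x+q}h-I(q)\Big]\ge\kappa|q-Q|^p+\kappa\,(x-s(q))^2 .$$
Here we used that the bracket has second derivative $h'(x+q)-h'(x)\ge\kappa$ in $x$. Since $s(\cdot)$ is 1-Lipschitz, $\delta\le2|x-s(q)|+3|q-Q|$. As $p\ge2$, the claim holds in a neighbourhood of $(s,S)$.

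On the compact set $\{\alpha_-\le x\le y\le\alpha_+\}$, extend $e$ continuously by setting $e(x,x)=K$. It vanishes there only at $(s,S)$, so it is bounded away from zero outside any neighbourhood of that point. A pair outside the compact set either has $e\ge K$, or is reduced by (9) to a pair with an endpoint at $\alpha_-$ or $\alpha_+$. Since $\delta\le1$, the claim follows. ∎

## 5. Policies with lookahead

A *$q$-cycle* starts with $Y=0$. It waits until $Y$ reaches $s(q)$, orders $q$, and ends when $Y$ returns to zero. It therefore lasts for $q$ units of level.

A *plan* is a finite sequence of cycles with quantities $q_1,\dots,q_m$, all taken from a fixed compact subset of $(0,\infty)$. Let $b_k=q_1+\dots+q_k$ and $b_0=0$, and call $b_m$ the *length* of the plan. Since $h(s(q))=h(S(q))$, the value of $h(Y)$ at level $a$, measured from the start of the plan, is
$$F(a)=\min_{0\le k\le m}h(b_k-a). \tag{10}$$
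If holding cost is charged on $Y$, the total cost of the plan is
$$g^*b_m+\sum_k\psi(q_k)+\int_0^{b_m}F\,dN. \tag{11}$$

Under a policy made of such plans, $Y$ is bounded. Assumption 1(iii) and the exponential bound on $R$ give $\mathbb E|h(Z(t))-h(Y(t))|\le C\sigma^2$. Charging holding cost on $Y$ therefore changes the average cost by at most $C\sigma^2$.

Repeating the $Q$-cycle forever is an $(s,S)$ policy. The renewal reward theorem, (11) and Theorem 3(i) now give
$$g^*\le\Gamma_0\le g^*+C\sigma^2. \tag{12}$$
The same two bounds hold for the cost of the best $(s,S)$ policy. We use $\Gamma_0$ only through (12), so Theorems 1 and 2 also measure the saving over that policy.

**Lemma 5.** *Consider two plans, numbered 0 and 1, whose lengths lie in $[u+\ell,\Lambda]$ and which place no order before level $u$. Suppose that $\sum_k\psi(q_k)$ equals $0$ for plan 0 and $\Delta$ for plan 1. Let $F_0,F_1$ be their functions (10), and let $f=F_1-F_0$ on $[u,u+\ell]$. If*
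$$0<\sigma\|f\|_\infty\le\|f\|_2,\qquad \sigma^2\le\ell/90^2,\qquad \Delta\le\sigma\|f\|_2/20,$$
*then*
$$\Gamma_{2\ell}\le g^*-\frac{\sigma\|f\|_2}{20\Lambda}+C\sigma^2 .$$

*Proof.* Let $\Xi=\int_u^{u+\ell}f\,dN$. It has mean zero and variance $\sigma^2\|f\|_2^2$, and
$$\mathbb E\Xi^4=3\sigma^4\|f\|_2^4+15\sigma^6\|f\|_4^4\le18\sigma^4\|f\|_2^4 .$$
By Hölder's inequality,
$$\mathbb E\Xi^-=\tfrac12\mathbb E|\Xi|\ge\frac{(\mathbb E\Xi^2)^{3/2}}{2(\mathbb E\Xi^4)^{1/2}}\ge\frac{\sigma\|f\|_2}9 .$$
Let $G=\{\tau(u+\ell)-\tau(u)\le2\ell\}$. Chebyshev's inequality gives $\mathbb P(G^c)\le\sigma^2/\ell\le90^{-2}$. By Cauchy–Schwarz,
$$\mathbb E[\Xi^-;G]\ge\Big(\frac19-\frac1{90}\Big)\sigma\|f\|_2=\frac{\sigma\|f\|_2}{10}.$$

The policy runs in rounds. At level $u$ of a round it selects plan 1 if $G$ occurs and $\Xi<0$, and plan 0 otherwise. Lookahead $2\ell$ suffices for this choice. The choice is also determined by the demand up to level $u+\ell$, which is reached by the end of the round. Thus each round ends at a stopping time of $(\mathcal F_t)$, and the rounds are independent and identically distributed.

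Let $b$ be the length of the selected plan. The mean duration of a round is $\mathbb Eb\le\Lambda$. In (11), the stochastic integral has mean zero over the levels below $u$ and over those above $u+\ell$. Over $[u,u+\ell]$ it equals $\int F_0\,dN-\Xi^-1_G$. The mean cost of a round is therefore at most
$$g^*\,\mathbb Eb+\Delta-\sigma\|f\|_2/10 .$$
The renewal reward theorem completes the proof. ∎

**Proposition 1.** *Suppose that $\psi(q)\le C|q-Q|^p$ near a minimizer $Q$, for some $p\ge2$. Then there are $\sigma_0,L_0>0$ such that $V_L\ge\kappa\,r_p(\sigma,L)$ for $\sigma\le\sigma_0$ and $L\ge L_0$. If the costs are of type $p$, then $V_L\asymp r_p(\sigma,L)$ in this range.*

*Proof.* For a small constant $\varepsilon>0$, set
$$m=\Big\lfloor\min\Big\{\frac L{6Q},\,\ell_p\Big\}\Big\rfloor,\qquad \eta=\varepsilon(\sigma\sqrt m)^{1/(p-1)},\qquad \theta=m\eta .$$
We take $L_0$ large and $\sigma_0$ small enough that $m\ge1$. Since $m\le\ell_p$, we have $\theta=\varepsilon(\sigma m^{p-1/2})^{1/(p-1)}\le\varepsilon$.

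Plan 0 consists of $3m$ cycles of quantity $Q$. Plan 1 consists of $m$ cycles of quantity $Q+\eta$, then $m$ of quantity $Q$, then $m$ of quantity $Q-\eta$. Take $u=0$ and $\ell=\Lambda=3mQ$, so that $2\ell\le L$.

Corresponding partial sums $b_k$ of the two plans differ by at most $\theta$. So (10) gives $\|f\|_\infty\le C\theta$. On $[mQ+\theta,\,2mQ+\theta]$ we have $f(a)=P(\theta-a)-P(-a)$. If $\varepsilon\le S/2$, each of these $m$ periods contributes to $\|f\|_2^2$ at least
$$\int_{S/4}^{S/2}\big(h(z+\theta)-h(z)\big)^2dz\ge\kappa\theta^2 .$$
Consequently,
$$\sigma\|f\|_2\ge\kappa\sigma m^{3/2}\eta,\qquad \Delta\le Cm\eta^p=C\varepsilon^{p-1}\sigma m^{3/2}\eta .$$
Fix $\varepsilon$ small enough that $\Delta\le\sigma\|f\|_2/20$. The other hypotheses of Lemma 5 hold for small $\sigma$. Together with (12), the lemma gives
$$V_L\ge\kappa(\sigma\sqrt m)^{p'}-C\sigma^2 .$$
We have $\sigma\sqrt m\le1$ and $p'\le2$, so $(\sigma\sqrt m)^{p'}\ge\sigma^2m$. The error term is therefore absorbed once $m$ exceeds a constant, which we ensure by the choice of $L_0$ and $\sigma_0$. Since $m\asymp\min\{L,\ell_p\}$, the lower bound follows.

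Now let the costs be of type $p$, and take $L_0\ge\ell_0$. By Lemma 4, Theorem 3(iii) applies. If $L\le\ell_p$, use its first bound with $\ell=L+1$. If $L>\ell_p$, use $V_L\le V_\infty$ and its second bound with $\ell=\ell_p$, for which
$$\sigma\ell_p^{-1/2}=(\sigma^2\ell_p)^{p'/2}=\sigma^{2p/(2p-1)} .$$
In both cases (12) gives $V_L\le Cr_p(\sigma,L)$. ∎

*Proof of Theorem 1.* In case (i) the costs are of type 2 by Lemma 3. Since $r_2(\sigma,L)=\min\{\sigma^2L,\sigma^{4/3}\}$, Proposition 1 gives the result.

In case (ii), the upper bound follows from Theorem 3(ii) and (12). For the lower bound, let $Q_1<Q_2$ be minimizers of $g$. Let plan 0 be one $Q_1$-cycle and plan 1 one $Q_2$-cycle, so that $\Delta=0$. Take
$$u=-s(Q_1),\qquad \ell=\min\{L_1/2,\ S(Q_1)\},\qquad \Lambda=Q_2 .$$
Neither plan orders before level $u$, because $s(Q_2)<s(Q_1)$. For $u<a\le Q_1$,
$$F_0(a)=h(Q_1-a)<\min\{h(-a),\,h(Q_2-a)\}=F_1(a).$$
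Thus $f$ is a nonzero function that does not depend on $\sigma$. For small $\sigma$, Lemma 5 gives $\Gamma_L\le\Gamma_{2\ell}\le g^*-\kappa\sigma$ for all $L\ge L_1$. Now use (12). ∎

**Example 1.** Let $h(z)=2|z|$ and $c(z)=\min\{\frac12+2z,\ 2+z\}$. Then $I(q)=q^2/2$, and $g$ attains its minimum value $3$ at $q=1$ and at $q=2$. By [17], an optimal policy without lookahead needs only one of the two suppliers.

Either supplier alone also has $g^*=3$. By Theorem 1(i) and (12), even perfect foresight with one supplier costs at least $3-C\sigma^{4/3}$. With both suppliers and any fixed lookahead $L>0$, the cost is at most $3-\kappa\sigma$, where $\kappa$ depends on $L$. This is strictly smaller for small $\sigma$.

**Remark 1.** An exact tie is not needed for a saving of order $\sigma$. If $(1-\varepsilon)c\le\hat c\le(1+\varepsilon)c$, then replacing $c$ by $\hat c$ changes every $\Gamma_L$ by at most $C\varepsilon$. The conclusion of Theorem 1(ii) therefore persists when $\varepsilon$ is at most a small multiple of $\sigma$.

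## 6. General concave cost

*Proof of Theorem 2.* By (8), every concave cost satisfies the first hypothesis of Proposition 1 with $p=2$. This gives $V_\infty\ge\kappa\sigma^{4/3}$. Theorem 3(ii) and (12) give $V_\infty\le C\sigma$, which proves (i). Part (ii) is contained in Proposition 1.

It remains to realize every exponent. Let $h(z)=2|z|$, so that $I(q)=q^2/2$. For $p\ge2$ define
$$c(q)=4q-\frac{q^2}2+\frac{|q-1|^p}{p^2},\qquad 0<q\le2,$$
and extend $c$ linearly beyond $q=2$ with slope $2+1/p$.

On $(0,2)$ we have $c''\le-1+(p-1)/p<0$. Also $c'(2)=2+1/p$ and $c(0+)=p^{-2}$. So $c$ satisfies Assumption 1.

The function $c(q)+I(q)-4q$ equals $|q-1|^p/p^2$ on $(0,2]$ and is increasing for $q>2$. Hence $g^*=4$, the unique minimizer is $Q=1$, and the costs are of type $p$. As $p$ ranges over $[2,\infty)$, the exponent $2p/(2p-1)$ ranges over $(1,4/3]$. The exponent $1$ is attained in Example 1. ∎
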